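# Logarithmic-space algorithms for diagonally constrained semidefinite programs with applications to MAXCUT, constraint satisfaction and graph coloring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We show that for every fixed $\epsilon>0$, a deterministic algorithm using logarithmic space solves the MAXCUT semidefinite program to relative error $\epsilon$ and finds a cut within a factor $0.878\ldots-\epsilon$ of the maximum. More generally, for every maximum constraint satisfaction problem with a fixed finite set of nonnegative payoffs, every ratio below the integrality ratio of the basic semidefinite relaxation is achieved in logarithmic space. Given the Unique Games Conjecture, proved in a recent preprint, every larger ratio is NP-hard. The earlier parallel algorithms for these relaxations give polylogarithmic space. At fixed additive accuracy, the same method solves the graph coloring relaxation on all but a fixed fraction of the edges in logarithmic space, and on all edges in space $O(\log^2 n)$. It also approximates the Lovász number of graphs of bounded average degree in logarithmic space.

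## 1 Introduction

Semidefinite programming (SDP) underlies the best approximation algorithms for many combinatorial problems. Lovász [16] used it to bound the Shannon capacity, Goemans and Williamson [7] to obtain the ratio $\alpha_{GW}=0.878\ldots$ for MAXCUT, and Karger, Motwani and Sudan [12] to color graphs. Raghavendra [21] proved that, under the Unique Games Conjecture, one relaxation gives the best polynomial-time ratio for every constraint satisfaction problem (CSP).

Iyengar, Phillips and Stein [10] treated the MAXCUT, coloring and Lovász relaxations together as SDPs with packing constraints. Their aim was to avoid the time and memory that general solvers need. In this paper we ask how little memory these relaxations require, and show that at fixed accuracy a constant number of pointers into the input often suffices.

We will call a program

$$
\begin{array}{rl}
\max & F(X)=\sum_{j=1}^m w_j\,\phi_j(X[S_j]),\\
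\text{s.t.} & \operatorname{diag}(X)\le \mathbf 1,\quad X\succeq 0,\quad X\in\mathbf R^{n\times n},
\end{array}
\tag{1}
$$

*$k$-local with $R$ pieces* if its data are rational and the following conditions hold.

(i) The weights $w_j$ are nonnegative and sum to one. Each $S_j$ is a $k$-tuple of indices, possibly with repetitions, and $X[S_j]$ is the corresponding $k\times k$ matrix.

(ii) Each $\phi_j(W)=\min_{1\le r\le R}(\beta_{jr}+A_{jr}\bullet W)$, where $|\beta_{jr}|\le1$ and $A_{jr}$ is a symmetric matrix whose entries have absolute values summing to at most one.

An index may occur in any number of terms. Write $L$ for the length of the input. Our contributions are the following.

(a) A feasible solution of (1) within an additive $\epsilon$ of the optimum can be computed deterministically, in vector form, in space $O\big((k/\epsilon)^3\log(kR/\epsilon)\log(L/\epsilon)\big)$. For fixed $k$, $R$ and $\epsilon$ this is $O(\log L)$ (Theorem 3).

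(b) For fixed $\epsilon$, MAXCUT with nonnegative weights has a deterministic logarithmic-space $(\alpha_{GW}-\epsilon)$-approximation algorithm (Theorem 4).

(c) The same holds for every CSP with a fixed finite set of nonnegative payoffs, with $\alpha_{GW}$ replaced by the integrality ratio of the basic SDP (Theorem 5). Combine this with [21] and the recent proof of the Unique Games Conjecture [18]. Unless P = NP, whenever a constant ratio for such a CSP is achievable in polynomial time, every smaller constant ratio is achievable in logarithmic space.

(d) For fixed $\epsilon$, the coloring SDP can be solved to additive error $\epsilon$ on all but a $\rho$ fraction of the edges in space $O(\log n\log(1/\rho))$ (Theorem 6). The Lovász number of a graph of bounded average degree can be computed to relative error $\epsilon$ in logarithmic space (Theorem 7).

Klein and Lu [13] studied the space needed for the MAXCUT and coloring SDPs and obtained polynomial bounds. The nearly linear time algorithms of Arora and Kale [3], Steurer [24], and Lee and Padmanabhan [14] are randomized and store vectors of length $n$. Smaller space follows from parallel algorithms. Positive SDPs can be approximated in NC [11, 1], and Li and O'Donnell [15] showed this for the basic SDP of every CSP. These methods run at least logarithmically many adaptive rounds, each of which evaluates a matrix function. The standard simulation spends at least logarithmic space per round, so it gives space $\log^2n$ at best and does not give polynomial time. We know of no earlier logarithmic-space algorithm for MAXCUT on general graphs with a constant ratio above $1/2$.

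The obstacle is the matrix exponential, which is also the bottleneck in [10]. One entry of an exponential can depend on polynomially many entries of the previous iterate. We design an iteration with $O(\log L)$ steps in which each new number is a rational function of a *constant* number of old ones. The entire run is then an arithmetic circuit of logarithmic depth. Such a circuit can be evaluated exactly in logarithmic space, although its values have polynomially many bits [4, 5].

Several ingredients come from earlier work. In place of the exponential we use the product update of Oja [17], averaged over complex step sizes. The idea that complex rotations make a product of noncommuting matrices control their sum is due to Sutter, Berta and Tomamichel [25], and Lemma 3 is an elementary polynomial variant of their inequality. In online learning, Oja's update fails with a fixed step size [26] and succeeds with a random one [27]. Here the averaging must be exact and must add only constant depth per step, which we arrange by a recurrence for moments. Penalizing the diagonal and then rescaling follows [10, 14], and the use of expanders to reduce degrees goes back to [20]. The rounding for CSPs is that of Raghavendra and Steurer [22], with the sketch of [2] in place of a Gaussian projection. Sivakumar [23] earlier derandomized SDP rounding by space-bounded methods.

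The results have limits. The exponent of the running time grows with $1/\epsilon$. We do not treat general packing SDPs, and we do not reach logarithmic space for the coloring SDP when every edge constraint is enforced.

Section 2 fixes notation. Section 3 reduces (1) to a sparse penalized problem, Section 4 solves that problem, and Section 5 proves the space bound. Sections 6 to 9 treat MAXCUT, CSPs, coloring and the Lovász number. Two lemmas are proved in Appendices A and B.

## 2 Notation and definitions

We write $A\bullet B=\operatorname{Tr}(AB)$ and $x_+=\max\{x,0\}$. For a matrix, $\|A\|$ is the operator norm, $\|A\|_F$ is the Frobenius norm, and $|A|_\infty$ and $|A|_1$ are the maximum and the sum of the absolute values of the entries. A symmetric matrix satisfies $\|A\|\le|A|_1$. Condition (ii) gives

$$|\phi_j(W)-\phi_j(W')|\le|W-W'|_\infty. \tag{2}$$

We assume throughout that $0<\epsilon\le1/2$, that $R\ge2$, and that $L\ge n,m,k,R$.

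An algorithm has a read-only input tape and a write-only output tape. Only its work tape is charged. We use three standard facts.

- An algorithm using space $s\ge\log L$ has output of length $2^{O(s)}$.
- A composition of $P$ stages, each using space $s$ on strings of length $2^{O(s)}$, can be run in space $O(Ps)$.
- Iterated sums, iterated products and quotients of integers can be computed in logarithmic space. So can the binary expansion of a nonnegative integer from its residues modulo the first several primes, provided their product exceeds it [5, 8].

## 3 A sparse penalized form of the SDP

Set $\delta=1/\lceil40k/\epsilon\rceil$. We first make the weights uniform. Replace term $j$ by $m_j=\lfloor w_jm/\delta\rfloor$ copies and let $M=\sum_jm_j$. Then $\sum_j|w_j-m_j/M|\le2\delta$. Since $|\phi_j|\le2$ at feasible points, the objective changes there by at most $4\delta$. In this section and the next we therefore assume

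$$F(X)=\frac1M\sum_{j=1}^M\phi_j(X[S_j]).$$

A *slot* is a position in one of the tuples $S_j$. There are $N=kM$ slots. The *cloud* $C_i$ consists of the slots occupied by index $i$. Let $\Pi$ be the orthogonal projection of $\mathbf R^N$ that averages over each cloud. This matrix may be dense, so we approximate it by a short product of sparse ones.

**Lemma 1** *In logarithmic space one can construct a rational symmetric matrix $E_0$, with at most 33 nonzero entries per row, such that $E=E_0^{\,72\lceil\log_2(1/\delta)\rceil}$ satisfies $\|E\|\le1$, $E\Pi=\Pi$ and $\|E-\Pi\|\le\delta$.*

**Proof:** For a cloud of size $s\ge1$, let $p=\lceil\sqrt s\,\rceil$. The Margulis–Gabber–Galil graph on $\mathbf Z_p^2$ is 8-regular, its edges are given by fixed affine maps, and its second eigenvalue is at most $5\sqrt2$ (see [6] and [9, Theorem 8.2]). Number its vertices and identify those that agree modulo $s$. Each class has between one and four vertices, so the quotient has degree at most 32. Its Laplacian $\mathcal L$ satisfies $\mathcal L\preceq64I$. Pulling a vector $x\perp\mathbf 1$ back to $\mathbf Z_p^2$ gives

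$$x^T\mathcal Lx\ge(8-5\sqrt2)\min_c\|x-c\mathbf 1\|^2\ge0.9\|x\|^2.$$

Let $E_0$ act on the cloud as $I-\mathcal L/64$. It fixes $\mathbf 1$, and its eigenvalues on $\mathbf 1^\perp$ lie in $[0,1-1/72]$. ■

For a symmetric $N\times N$ matrix $Y$, let $Y_{(j)}$ be the diagonal block on the slots of term $j$. Define

$$f(Y)=\sum_{j=1}^M\phi_j(Y_{(j)}),\qquad \operatorname{ex}(Y)=\sum_{s=1}^N(Y_{ss}-1)_+,\qquad \Psi(Y)=f(EYE)-3\operatorname{ex}(Y).$$

The function $\Psi$ is concave. For $Y\succeq0$ we have $f(EYE)\le N+\operatorname{Tr}Y$, and hence

$$\operatorname{Tr}Y\le N+\operatorname{ex}(Y),\qquad \Psi(Y)\le4N-2\operatorname{Tr}Y. \tag{3}$$

Let $X^*$ be optimal for (1), with value $F^*$. Define $Y^*_{ss'}=X^*_{ii'}$ for $s\in C_i$ and $s'\in C_{i'}$. Then $EY^*E=Y^*$, so

$$Y^*\succeq0,\qquad\operatorname{Tr}Y^*\le N,\qquad\Psi(Y^*)=MF^*. \tag{4}$$

In the other direction, any positive semidefinite $Y$ yields a feasible point.

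**Theorem 1** *Let $Y$ be the Gram matrix of $y_1,\dots,y_N$. Let $\bar v_i$ be the average of $y_s$ over $s\in C_i$, or zero if $C_i$ is empty. Put $e_i=(\|\bar v_i\|^2-1)_+$ and $v_i=\bar v_i/(1+e_i)$. Then the Gram matrix $\widehat X$ of the $v_i$ is feasible for (1), and*

$$\Psi(Y)\le MF(\widehat X)+2\delta\operatorname{Tr}Y-\operatorname{ex}(Y).$$

**Proof:** Feasibility follows from $\|\bar v_i\|^2\le1+e_i$.

The function $f$ is a minimum of affine functions whose linear parts are block-diagonal matrices of operator norm at most one. It is therefore 1-Lipschitz in the trace norm. The matrix

$$EYE-\Pi Y\Pi=(E-\Pi)YE+\Pi Y(E-\Pi)$$

has trace norm at most $2\delta\operatorname{Tr}Y$. Hence $f(EYE)\le MF(\bar X)+2\delta\operatorname{Tr}Y$, where $\bar X$ is the Gram matrix of the $\bar v_i$.

With $e=\max\{e_i,e_{i'}\}$ we have

$$|\bar X_{ii'}-\widehat X_{ii'}|\le(1+e)\big(1-(1+e)^{-2}\big)\le2e.$$

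By (2), $MF(\bar X)\le MF(\widehat X)+2\sum_i|C_i|e_i$. Finally, $\sum_i|C_i|e_i\le\operatorname{ex}(Y)$ because $y\mapsto(\|y\|^2-1)_+$ is convex. ■

## 4 Computing an approximate maximizer of $\Psi$

We first need an approximate supergradient of $\Psi$ that is a rational function. Let $K$ be the least power of two that is at least $24R/\delta^2$. Let $\phi=\min_r\ell_r$ be as in (ii) and let $W\succeq0$. Put

$$\sigma=1+\operatorname{Tr}W,\qquad p_r=\frac{(2\sigma-\ell_r(W))^K}{\sum_{r'}(2\sigma-\ell_{r'}(W))^K},\qquad \ell^W=\sum_rp_r\ell_r. \tag{5}$$

Since $|\ell_r(W)|\le\sigma$, the denominator is positive.

**Lemma 2** *The affine function $\ell^W$ is at least $\phi$ everywhere, and $\ell^W(W)\le\phi(W)+\delta\sigma$.*

**Proof:** The first claim holds for any convex combination of the $\ell_r$. If $\ell_r(W)\ge\phi(W)+\delta\sigma/2$, then $p_r\le(1-\delta/6)^K\le\delta/(4R)$. These pieces have total weight at most $\delta/4$, and each exceeds $\phi(W)$ by at most $2\sigma$. The other pieces exceed it by at most $\delta\sigma/2$. ■

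Given $Y\succeq0$, apply (5) to each $\phi_j$ at $(EYE)_{(j)}$, and to the function $-(y-1)_+=\min\{0,1-y\}$ at each $Y_{ss}$. Substituting the results into the definition of $\Psi$ gives an affine function $Y'\mapsto\beta(Y)+G(Y)\bullet Y'$. Its linear part is

$$G(Y)=EBE-3D, \tag{6}$$

where $B$ is block diagonal with $k\times k$ blocks and $\|B\|\le1$, and $D$ is diagonal with entries in $[0,1]$. Thus $\|G(Y)\|\le4$ and $\beta(Y)\ge-N$. Lemma 2 gives

$$\Psi(Y')\le\beta(Y)+G(Y)\bullet Y'\quad\text{for all }Y', \tag{7}$$

$$\beta(Y)+G(Y)\bullet Y\le\Psi(Y)+4\delta(N+\operatorname{Tr}Y). \tag{8}$$

We now describe the iteration. Let $\omega$ be uniform on the complex unit circle, put $z=1+\omega$, and write $\mathbb E$ for the average over $\omega$. Note that $z+\bar z=|z|^2$. Starting from $V_0(z)=I$, define for $t=1,\dots,T$

$$Y_t=\tfrac12\,\mathbb E\big[\,|z|^2\,V_{t-1}(z)V_{t-1}(z)^\dagger\big],\qquad H_t=\delta\,G(Y_t),\qquad V_t(z)=(I+zH_t)V_{t-1}(z), \tag{9}$$

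where $\dagger$ is the conjugate transpose. Each $V_t$ is a polynomial with real matrix coefficients, so each $Y_t$ is real and positive semidefinite. We choose $T=\Theta(\delta^{-3}\log(N/\delta))$ so that $2T$ is a perfect square and

$$T\ge4\delta^{-3}\ln\big(N(T+1)^2\big). \tag{10}$$

Computing $\mathbb E$ by quadrature would sum about $T$ terms in every step, and would cost a factor $\log T$ in depth. We instead carry the real matrices

$$Z_t^{a,b}=\mathbb E\big[z^a\bar z^{\,b}V_tV_t^\dagger\big],\qquad U_t^{a,c}=\text{the coefficient of }\omega^c\text{ in }z^aV_t.$$

Initially $U_0^{a,c}=\binom acI$ and $Z_0^{a,b}=\sum_c\binom ac\binom bcI=\binom{a+b}aI$. Expanding (9) gives the recurrences in Figure 1, each of which has at most four terms.

```
ProductApprox
  Z_0[a,b] ← binom(a+b, a) I      for 1 ≤ a, b ≤ T
  U_0[a,c] ← binom(a, c) I        for 1 ≤ a ≤ T, 0 ≤ c ≤ T
  for t ← 1 to T
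      Y_t ← Z_{t-1}[1,1] / 2;     H ← δ G(Y_t)
      for 1 ≤ a, b ≤ T − t and 0 ≤ c ≤ T
          Z_t[a,b] ← Z_{t-1}[a,b] + H Z_{t-1}[a+1,b]
                     + Z_{t-1}[a,b+1] H + H Z_{t-1}[a+1,b+1] H
          U_t[a,c] ← U_{t-1}[a,c] + H U_{t-1}[a+1,c]
  place the blocks U_{t-1}[1,c] / sqrt(2T),
      for 1 ≤ t ≤ T and 0 ≤ c ≤ T, side by side
  return the rows y_1, ..., y_N of this matrix
```

Figure 1: Procedure ProductApprox

By Parseval's identity, $Z_{t-1}^{1,1}=\sum_{c=0}^TU_{t-1}^{1,c}(U_{t-1}^{1,c})^T$. The returned vectors are therefore rational, and their Gram matrix is $\bar Y=\frac1T\sum_tY_t$.

The analysis uses the following inequality, proved in Appendix A.

**Lemma 3** *Let $H_1,\dots,H_T$ be real symmetric matrices of norm at most $h\le1$, and let $\Phi=\mathbb E\|(I+zH_T)\cdots(I+zH_1)\|_F^2$. Then $(T+1)\Phi\ge1$ and*

$$\lambda_{\max}\Big(\sum_tH_t\Big)\le\sqrt{hT\ln((T+1)\Phi)}.$$

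**Theorem 2** *Let $\widehat X$ be obtained from the output of ProductApprox as in Theorem 1. Then $F(\widehat X)\ge F^*-28k\delta$.*

**Proof:** Write $G_t=G(Y_t)$, $\beta_t=\beta(Y_t)$ and $\Phi_t=\mathbb E\|V_t\|_F^2$. Since

$$(I+zH_t)^\dagger(I+zH_t)=I+|z|^2(H_t+H_t^2),$$

we have $\Phi_0=N$ and

$$\Phi_t=\Phi_{t-1}+2\delta g_t,\qquad\text{where } g_t=(G_t+\delta G_t^2)\bullet Y_t. \tag{11}$$

By (8) and $\|G_t\|\le4$,

$$g_t\le\Psi(Y_t)-\beta_t+4\delta N+20\delta\operatorname{Tr}Y_t. \tag{12}$$

Using (3), $\beta_t\ge-N$ and $\delta\le1/80$, we get $g_t\le6N$. Hence $\Phi_T\le N(T+1)$. Lemma 3 with $h=4\delta$, together with (10), gives

$$\lambda_{\max}\Big(\sum_tG_t\Big)\le\delta^{-1}\sqrt{4\delta T\ln(N(T+1)^2)}\le\delta T.$$

Averaging (7) over $t$ at $Y'=Y^*$, and using (4), yields

$$MF^*\le\frac1T\sum_t\beta_t+\delta N. \tag{13}$$

Since $\Phi_T\ge0$, (11) also gives $\frac1T\sum_tg_t\ge-N/(2\delta T)\ge-\delta N$. Average (12), use the concavity of $\Psi$, and substitute into (13) to get

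$$MF^*\le\Psi(\bar Y)+6\delta N+20\delta\operatorname{Tr}\bar Y.$$

Theorem 1 and (3) now give

$$MF^*\le MF(\widehat X)+6\delta N+22\delta\big(N+\operatorname{ex}(\bar Y)\big)-\operatorname{ex}(\bar Y)\le MF(\widehat X)+28\delta N.$$

Divide by $M=N/k$. ■

## 5 Evaluating the iterates in small space

No matrix in Figure 1 is ever stored. We use the following known consequence of the work of Ben-Or and Cleve [4] and Chiu, Davida and Litow [5], and include the argument.

**Lemma 4** *Consider an arithmetic circuit of depth $d$ and description length $\ell$, with rational inputs and binary gates $+,-,\times,\div$, in which no division by zero occurs. Its outputs can be written as quotients of integers in space $O(d+\log\ell)$.*

**Proof:** Carry a numerator and a denominator for each gate. This gives an integer circuit of depth $O(d)$ without divisions. Its values have absolute value less than $2^Q$, where $Q=2^{O(d)}\ell$.

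To compute a value modulo a prime, keep three registers $R_1,R_2,R_3$ of residues. For a gate $g$ and $x\ne y$, we recursively perform $R_x\leftarrow R_x\pm gR_y$ while leaving the other registers unchanged. This is immediate at an input, and takes two recursive calls at a sum or difference. If $g=g_1g_2$ and $u$ indexes the third register, perform

$$R_x\leftarrow R_x\mp g_1R_u,\quad R_u\leftarrow R_u+g_2R_y,\quad R_x\leftarrow R_x\pm g_1R_u,\quad R_u\leftarrow R_u-g_2R_y.$$

Starting with $R_x=0$ and $R_y=1$ gives $g$. Each level of the recursion stores $O(1)$ bits, because the current gate can be recovered by walking down from the output.

Do this for each of the first $Q+1$ primes, which have $O(\log Q)$ bits. Convert the residues of $g+2^Q$ to binary, and subtract $2^Q$. ■

**Theorem 3** *Given a $k$-local program with $R$ pieces and a rational $\epsilon\in(0,1/2]$, a deterministic algorithm using space*

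$$O\big((k/\epsilon)^3\log(kR/\epsilon)\log(L/\epsilon)\big)$$

*outputs rational vectors $v_1,\dots,v_n$ of norm at most one whose Gram matrix has value within $\epsilon$ of the optimum. Their dimension and their common denominator are $(km/\epsilon)^{O(1)}$.*

**Proof:** We bound the depth of one step of ProductApprox as an arithmetic circuit.

- Multiplication by $E_0$, on either side, has constant depth. Hence $EY_tE$ is computed in depth $O(\log(1/\delta))$.
- The quantities in (5) need sums of $O(k^2)$ terms, $\log_2K$ squarings, sums of $R$ terms and one division. Hence $B$ and $D$ in (6) are computed in depth $O(\log(kR/\delta))$.
- We multiply by $H_t=\delta(EBE-3D)$ one factor at a time, in depth $O(\log(k/\delta))$.

The whole procedure is therefore a circuit of depth $d=O(T\log(kR/\delta))$ and description length $(L/\epsilon)^{O(1)}$. Since $N\le km/\delta$, the depth is within the stated bound. The circuit can be written in space $O(\log(L/\epsilon))$. Indeed, each gate is named by a constant number of counters, the position of a slot in its cloud is found by counting, and the binomial coefficients are quotients of iterated products. No division by zero occurs because $Y_t\succeq0$.

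Lemma 4 gives the vectors $y_s$ exactly in space $O(d)$. Their total length is $2^{O(d)}$, so the averaging and rescaling in Theorem 1 also take space $O(d)$.

The resulting vectors have dimension $N'=NT(T+1)$. Round each coordinate toward zero to a multiple of $\delta/N'$. Norms do not increase, and by (2) the objective changes by at most $2\delta$. Making the weights uniform costs at most $8\delta$. The total error is at most $28k\delta+10\delta\le\epsilon$. ■

## 6 The SDP relaxation for MAXCUT

Consider a graph without loops whose nonnegative edge weights sum to one. Its relaxation is

$$\mathrm{sdp}=\max\Big\{\sum_{ij}w_{ij}\frac{1-X_{ij}}2:\ \operatorname{diag}(X)\le\mathbf 1,\ X\succeq0\Big\}, \tag{14}$$

where the sum is over edges. This program is 2-local and $\mathrm{sdp}\ge1/2$. Raising the diagonal to one preserves feasibility and the objective.

To round in small space, we reduce the dimension with the sketch of Alon, Matias and Szegedy [2]. For a perfect square $J$, let $\mathcal N_J$ be the finite set of vectors in $(J^{-1}\mathbf Z)^J$ of norm at most 2.

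**Lemma 5** *For $d\ge2$ there is a family of maps $v\mapsto\tilde v$ from the unit ball of $\mathbf Q^d$ to $\mathcal N_J$, indexed by seeds of $O(J\log d)$ bits, such that for all $v,v'$ and a uniform seed,*

$$\mathbb E\,|\langle\tilde v,\tilde v'\rangle-\langle v,v'\rangle|\le7/\sqrt J.$$

*Given the seed and $v$, the vector $\tilde v$ can be computed in logarithmic space.*

**Proof:** Let $\xi_1,\dots,\xi_J\in\{\pm1\}^d$ be independent, each with uniform 4-wise independent coordinates. The usual construction from cubic polynomials over a binary field uses $O(\log d)$ bits for each. Put $y=J^{-1/2}(\langle\xi_l,v\rangle)_{l\le J}$, and define $y'$ from $v'$ likewise. Expanding fourth moments shows that $\langle y,y'\rangle$ has mean $\langle v,v'\rangle$ and variance at most $2/J$.

Replace $y$ by zero if $\|y\|>2$. By Chebyshev's inequality, this affects the pair with probability at most $1/J$, and the error is then at most one. Finally, round coordinates toward zero to multiples of $1/J$. Each vector moves by at most $J^{-1/2}$, so the inner product changes by at most $4J^{-1/2}$. ■

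**Theorem 4** *In deterministic space $O(\epsilon^{-3}\log(1/\epsilon)\log(L/\epsilon))$ one can output a positive semidefinite matrix with unit diagonal whose value in (14) is at least $(1-\epsilon)\,\mathrm{sdp}$, and a cut of weight at least $(\alpha_{GW}-\epsilon)\,\mathrm{sdp}$.*

**Proof:** Apply Theorem 3 with accuracy $\epsilon/4$. Raising the diagonal of the Gram matrix proves the first claim.

Let $J=\Theta(\epsilon^{-2})$ be a sufficiently large square. Give each $v_i$ a private coordinate, equal to the largest multiple of $1/J$ that keeps its norm at most one. Then $\|v_i\|^2\ge1-3/J$, and the inner products between distinct vertices are unchanged.

The algorithm tries every seed of Lemma 5 and every $g\in\{-J^2,\dots,J^2\}^J$, and outputs the best of the cuts $\{i:\langle g,\tilde v_i\rangle>0\}$. A seed and a vector $g$ together occupy $O(J\log(L/\epsilon))$ bits.

For an edge $ij$, put

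$$\Delta_{ij}=|\langle\tilde v_i,\tilde v_j\rangle-\langle v_i,v_j\rangle|+\big|1-\|\tilde v_i\|^2\big|+\big|1-\|\tilde v_j\|^2\big|.$$

Its mean over seeds is at most $27/\sqrt J$. Fix a seed with $\sum w_{ij}\Delta_{ij}\le27/\sqrt J$.

If $\tilde v_i$ and $\tilde v_j$ are nonzero, the cosine of their angle differs from $\langle\tilde v_i,\tilde v_j\rangle$ by at most $\big|1-\|\tilde v_i\|\|\tilde v_j\|\big|$. It therefore differs from $\langle v_i,v_j\rangle$ by at most $\Delta_{ij}$. A standard Gaussian vector $\gamma\in\mathbf R^J$ separates two vectors at angle $\theta$ with probability $\theta/\pi\ge\alpha_{GW}(1-\cos\theta)/2$ [7]. So it gives $\tilde v_i$ and $\tilde v_j$ strictly opposite signs with probability at least

$$\alpha_{GW}\,(1-\langle v_i,v_j\rangle-\Delta_{ij})/2.$$

If one of the two vectors is zero, this expression is nonpositive and the bound still holds.

Let $g=\lfloor J\gamma\rfloor$, taken coordinatewise. Then $\|g/J-\gamma\|\le J^{-1/2}$, so the sign given to a fixed nonzero vector changes with probability at most $J^{-1/2}$. By Markov's inequality for $\|\gamma\|^2$, the vector $g$ lies in the searched range except with probability $1/J$. Some searched cut therefore has weight at least $\alpha_{GW}(\mathrm{sdp}-\epsilon/4)-O(J^{-1/2})$. This suffices because $\mathrm{sdp}\ge1/2$. ■

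Every constant ratio above $\alpha_{GW}$ is NP-hard by the recent preprint [19].

## 7 Constraint satisfaction problems

Fix an alphabet $[q]$, an arity $\kappa$, and a finite set $\Gamma$ of payoff functions $[q]^\kappa\to[0,1]\cap\mathbf Q$. An instance $\mathcal I$ is a list of constraints with nonnegative weights $w_j$ summing to one. Constraint $j$ applies a payoff $P_j\in\Gamma$ to a tuple of variables, and we allow repeated variables in a tuple. Let $\mathrm{opt}(\mathcal I)$ be the largest weighted payoff of an assignment.

The basic SDP has an index $0$ and an index $(i,a)$ for every variable $i$ and value $a$. Let $S_j$ consist of $0$ and the pairs $(i,a)$ with $i$ in the tuple of constraint $j$. Thus $k=1+q\kappa$. For an assignment $x$ to the variables of that constraint, let $\chi_x\in\{0,1\}^k$ have entry 1 at index $0$ and entry $1[x_i=a]$ at index $(i,a)$. Then

$$\mathrm{sdp}(\mathcal I)=\max\Big\{\sum_jw_j\,\mathbb E_{\mu_j}P_j:\ X\succeq0,\ \ X[S_j]=\mathbb E_{x\sim\mu_j}\chi_x\chi_x^T\text{ for all }j\Big\}, \tag{15}$$

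where each $\mu_j$ is a distribution on these local assignments. The integrality gap curve and the integrality ratio are

$$\operatorname{gap}_\Gamma(c)=\inf\{\mathrm{opt}(\mathcal I):\mathrm{sdp}(\mathcal I)\ge c\},\qquad\alpha_\Gamma=\inf_{\mathrm{sdp}(\mathcal I)>0}\frac{\mathrm{opt}(\mathcal I)}{\mathrm{sdp}(\mathcal I)}.$$

We need a form of the robustness theorem of [22]. Appendix B contains a proof.

**Lemma 6** *There is a constant $C=C(q,\kappa)$ with the following property. If $X\succeq0$ and $|X[S_j]-\mathbb E_{\mu_j}\chi_x\chi_x^T|_\infty\le\tau$ for all $j$, then $\mathrm{sdp}(\mathcal I)\ge\sum_jw_j\mathbb E_{\mu_j}P_j-C\tau$.*

**Theorem 5** *For fixed $\Gamma$ and $\epsilon$, a deterministic logarithmic-space algorithm finds, for every instance $\mathcal I$, an assignment of value at least $\operatorname{gap}_\Gamma(\mathrm{sdp}(\mathcal I)-\epsilon)-\epsilon$.*

**Proof:** Choose, in this order, a positive rational $\gamma\le\epsilon/4$, a number $\tau>0$ with $(C+1)(1+2q\kappa)\tau\le\gamma$, an integer $\Lambda\ge2/(\gamma\tau)$, and a square $J$ with $7k^2\Lambda/\sqrt J\le\gamma$. Define

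$$\psi_j(W)=\max_\mu\Big\{\mathbb E_\mu P_j-\Lambda\,|W-\mathbb E_\mu\chi_x\chi_x^T|_\infty\Big\}.$$

By linear programming duality, $\psi_j(W)$ is the minimum of $\beta+A\bullet W$ over the polyhedron

$$A=A^T,\qquad|A|_1\le\Lambda,\qquad\beta\ge P_j(x)-A\bullet\chi_x\chi_x^T\ \text{ for all }x.$$

The minimum is attained at a vertex. The vertices are rational and satisfy $|\beta|\le1+\Lambda$. Thus $\psi_j/(1+\Lambda)$ satisfies (ii). It depends only on $P_j$ and on the pattern of repetitions in the tuple, so the finitely many possible functions can be built into the algorithm.

Every solution of (15), with unused indices set to zero, has diagonal at most one. Theorem 3 therefore gives, in logarithmic space, vectors $v_0,v_{i,a}$ whose Gram matrix satisfies

$$\sum_jw_j\psi_j(X[S_j])\ge\mathrm{sdp}(\mathcal I)-\gamma.$$

For a seed of Lemma 5, call $(\tilde v_{i,1},\dots,\tilde v_{i,q})\in\mathcal N_J^q$ the *type* of variable $i$. The algorithm tries every seed and every map from types to $[q]$, and outputs the best assignment found. A seed has $O(\log L)$ bits and the number of maps is constant, so this takes logarithmic space.

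For the analysis, note that $\psi_j$ is $\Lambda$-Lipschitz in $|\cdot|_\infty$. By Lemma 5, for some seed the Gram matrix $\tilde X$ of the sketched vectors satisfies

$$\sum_jw_j\psi_j(\tilde X[S_j])\ge\mathrm{sdp}(\mathcal I)-2\gamma.$$

Let $\mu_j$ attain the maximum in $\psi_j(\tilde X[S_j])$, and put $e_j=|\tilde X[S_j]-\mathbb E_{\mu_j}\chi_x\chi_x^T|_\infty$. Then $\sum_jw_je_j\le2/\Lambda$. Call constraint $j$ *good* if $e_j\le\tau$. The other constraints have total weight at most $\gamma$, so

$$\sum_{j\text{ good}}w_j\,\mathbb E_{\mu_j}P_j\ge\mathrm{sdp}(\mathcal I)-3\gamma. \tag{16}$$

Form an instance $\mathcal I'$ by keeping the good constraints, rescaling their weights to sum to one, and identifying variables of the same type.

Suppose $i$ and $i'$ have the same type and occur in a good constraint $j$. Then $\tilde X_{(i,a),(i,a)}=\tilde X_{(i,a),(i',a)}$, and so $\Pr_{\mu_j}[x_i=a,\ x_{i'}\ne a]\le2\tau$ for each $a$. Modify a sample from $\mu_j$ by giving each variable the value of the first variable of its type in the tuple. The sample changes with probability at most $2q\kappa\tau$.

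The modified distributions and the sketched vectors satisfy the hypothesis of Lemma 6 for $\mathcal I'$, with error $(1+2q\kappa)\tau$. Each expected payoff has fallen by at most $2q\kappa\tau$. By (16) and the choice of $\tau$,

$$\mathrm{sdp}(\mathcal I')\ge\mathrm{sdp}(\mathcal I)-4\gamma.$$

Hence $\mathrm{opt}(\mathcal I')\ge\operatorname{gap}_\Gamma(\mathrm{sdp}(\mathcal I)-\epsilon)$. The algorithm tries an optimal assignment of $\mathcal I'$, and its value in $\mathcal I$ is at least $(1-\gamma)\,\mathrm{opt}(\mathcal I')$. ■

The algorithm solves a penalized version of (15). We do not claim that it computes the number $\mathrm{sdp}(\mathcal I)$.

**Corollary 1** *Fix $\Gamma$. Every constant approximation ratio below $\alpha_\Gamma$ is achieved in deterministic logarithmic space. Given the Unique Games Conjecture [18], every constant ratio above $\alpha_\Gamma$ is NP-hard.*

**Proof:** Discard the constraints whose payoff is zero on all assignments, and rescale the weights. If no weight remains, every assignment is optimal. Otherwise a random assignment shows that $\mathrm{opt}(\mathcal I)$ is at least a positive constant depending only on $\Gamma$. Theorem 5 gives value at least $\alpha_\Gamma\,\mathrm{opt}(\mathcal I)-2\epsilon$, which proves the first claim.

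The second claim is Raghavendra's theorem [21]. Under the conjecture, for every instance $\mathcal I_0$ and $\eta>0$, it is NP-hard to distinguish optimum at least $\mathrm{sdp}(\mathcal I_0)-\eta$ from optimum at most $\mathrm{opt}(\mathcal I_0)+\eta$. ■

## 8 Semidefinite relaxation of graph coloring

For a simple graph with $n$ vertices and $m\ge1$ edges, the coloring SDP [12, 10] is

$$\zeta^*=\max\{\zeta:\ X_{ij}+\zeta\le0\text{ for all edges }ij,\ \operatorname{diag}(X)\le\mathbf 1,\ X\succeq0\}.$$

Its objective is a minimum over all edges, so it is not local. We reduce it to local programs by the usual multiplicative weights argument.

**Theorem 6** *Fix $\epsilon$. Given a graph and $\rho\in[1/(2m),1/2]$, a deterministic algorithm using space $O(\log n\log(1/\rho))$ outputs $X\succeq0$ with unit diagonal such that $X_{ij}\le-\zeta^*+\epsilon$ on all but at most $\rho m$ edges. In particular, space $O(\log^2n)$ suffices for this inequality to hold on every edge.*

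**Proof:** Fix a positive rational $\gamma\le\epsilon/3$ and an integer $P=O(\log(1/\rho))$ with $e^{-\gamma^2P}\le\rho$. Give each edge $e$ the initial weight $W_e=1$.

In round $t=1,\dots,P$, let $w$ be the normalized weights. The 2-local objective $-\sum_ew_eX_e$ has maximum at least $\zeta^*$. Theorem 3 gives a feasible $X^t$ of value at least $\zeta^*-\gamma$. Multiply each $W_e$ by $1+\gamma X_e^t$. After the last round, output the average $X$ of the $X^t$, with its diagonal raised to one.

The final total weight is at most $m\exp(-\gamma P(\zeta^*-\gamma))$. Suppose $X_e>-\zeta^*+3\gamma$. Since $1+x\ge e^{x-x^2}$ for $|x|\le1/2$, the final weight of $e$ is at least $\exp(-\gamma P(\zeta^*-2\gamma))$. There are therefore at most $me^{-\gamma^2P}\le\rho m$ such edges.

By Theorem 3, the entries of each $X^t$ have $O(\log n)$ bits, whatever the weights are. Since $P=O(\log n)$, all intermediate strings have length bounded by a fixed polynomial in $n$. Each round takes space $O(\log n)$, and their composition takes space $O(P\log n)$. ■

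## 9 The Lovász number

The Lovász number [16] of a graph is

$$\vartheta=\max\Big\{\sum_{i,j}X_{ij}:\ \operatorname{Tr}X=1,\ X_{ij}=0\text{ for all edges }ij,\ X\succeq0\Big\}.$$

**Theorem 7** *For fixed $\epsilon$ and $d$, the Lovász number of a graph of average degree at most $d$ can be computed to relative error $\epsilon$ in deterministic logarithmic space.*

**Proof:** We claim that $\vartheta$ is the maximum, over vectors $v_0,\dots,v_n$ of norm at most one, of

$$\sum_{i=1}^n\big(2\langle v_0,v_i\rangle-\|v_i\|^2\big)-2\sum_{\text{edges }ij}|\langle v_i,v_j\rangle|. \tag{17}$$

Given such vectors, add one coordinate for each edge $ij$. In it, give $v_i$ and $v_j$ entries of absolute value $|\langle v_i,v_j\rangle|^{1/2}$, with signs that make the two vectors orthogonal. Call the new vectors $v_i'$ and let $t=\sum_{i\ge1}\|v_i'\|^2$. Then (17) equals

$$2\Big\langle v_0,\sum_iv_i'\Big\rangle-t\le2\sqrt{\vartheta t}-t\le\vartheta.$$

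Conversely, scaling an optimal $X$ gives vectors $u_i$, orthogonal along edges, with $\sum_i\|u_i\|^2=\|\sum_iu_i\|=\vartheta$. With $v_0=\sum_iu_i/\vartheta$, they give (17) the value $\vartheta$. Replace each nonzero $u_i$ by the projection of $v_0$ onto its line. This preserves orthogonality, does not decrease (17), and makes every norm at most one. The claim follows.

After division by $3(n+m)$, where $m$ is the number of edges, (17) is a 2-local objective with two pieces. Turán's theorem gives $\vartheta\ge n/(d+1)$, and $n+m\le(d+1)n$. Apply Theorem 3 with accuracy $\epsilon/(3(d+1)^2)$. ■

## A The product inequality

We prove Lemma 3. Let $u$ be a real unit eigenvector of $\sum_tH_t$ for its largest eigenvalue $\lambda$. Consider the polynomial

$$p(z)=u^T(I+zH_T)\cdots(I+zH_1)u=1+\lambda z+\cdots.$$

We bound $p$ on the circle $|z-1|=1$ in two ways. First,

$$\|I+zH_t\|^2=\big\|I+|z|^2(H_t+H_t^2)\big\|\le1+2h|z|^2,$$

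so $\ln|p(z)|^2\le2hT|z|^2$. Second, $p$ has at most $T+1$ coefficients as a polynomial in $\omega=z-1$. The Cauchy–Schwarz inequality and Parseval's identity give

$$|p(z)|^2\le(T+1)\,\mathbb E|p|^2\le(T+1)\Phi.$$

The circle contains $z=0$, where $p=1$. Hence $b=\ln((T+1)\Phi)$ is nonnegative.

For real $s$, the point $z(s)=1/(\frac12+\mathrm is)$ lies on the circle, and $|z(s)|^2\le s^{-2}$. Therefore, for every $S>0$,

$$\int_{-S}^S\ln|p(z(s))|^2\,ds\le\int_{-\infty}^\infty\min\{b,\,2hT/s^2\}\,ds=4\sqrt{2hTb}. \tag{18}$$

For a lower bound, factor $p(z)=\prod_\nu(1+a_\nu z)$ over the complex numbers, so that $\sum_\nu a_\nu=\lambda$. For $a=x+\mathrm iy$,

$$\ln|1+az(s)|^2=\ln\frac{(\frac12+x)^2+(s+y)^2}{\frac14+s^2}.$$

Replacing $s+y$ by $s$ changes the integral over $[-S,S]$ by

$$\int_0^y\ln\frac{(\frac12+x)^2+(S+r)^2}{(\frac12+x)^2+(S-r)^2}\,dr,$$

which tends to zero as $S\to\infty$. The elementary identity $\int_{-\infty}^\infty\ln\frac{c^2+s^2}{d^2+s^2}\,ds=2\pi(|c|-|d|)$ then gives

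$$\lim_{S\to\infty}\int_{-S}^S\ln|1+az(s)|^2\,ds=2\pi\big(|\tfrac12+x|-\tfrac12\big)\ge2\pi x.$$

Summing over the factors and comparing with (18), we obtain $2\pi\lambda\le4\sqrt{2hTb}$. Since $4\sqrt2<2\pi$, the lemma follows. ■

## B Robustness of the basic SDP

We prove Lemma 6 by the smoothing method of [22]. Constants in $O(\cdot)$ depend only on $q$ and $\kappa$. We may assume that $\tau$ is small and that every variable occurs in a constraint. Let $X$ be the Gram matrix of $u_0$ and the $u_{i,a}$, and put $e=u_0/\|u_0\|$.

We first repair the vectors of each variable. Let $\nu_i$ be the marginal of $x_i$ under one distribution $\mu_j$ that involves $i$. The marginal under any other is within $O(\tau)$ of $\nu_i$. Let $\bar u_{i,a}$ be the projection of $u_{i,a}-q^{-1}\sum_bu_{i,b}$ onto $e^\perp$, so that $\sum_a\bar u_{i,a}=0$.

If $i$ and $i'$ occur in constraint $j$, then $\langle\bar u_{i,a},\bar u_{i',b}\rangle$ is within $O(\tau)$ of the covariance of $1[x_i=a]$ and $1[x_{i'}=b]$ under $\mu_j$. This is because the inner product is a Lipschitz function of $X[S_j]$ near $\mathbb E_{\mu_j}\chi_x\chi_x^T$, and equals the covariance at that matrix.

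Put $\Sigma(\nu)=\operatorname{diag}(\nu)-\nu\nu^T$ and $\nu_i'=(1-\theta)\nu_i+\theta\mathbf 1/q$. Since $\Sigma$ is concave in the semidefinite order, the matrix

$$\Sigma(\nu_i')-(1-\theta)\big(\langle\bar u_{i,a},\bar u_{i,b}\rangle\big)_{a,b}$$

is at least $(\theta/q-O(\tau))I$ on $\mathbf 1^\perp$. It also annihilates $\mathbf 1$. For a suitable $\theta=O(\tau)$ it is therefore the Gram matrix of vectors $y_{i,a}$ that sum to zero. Place these in new, mutually orthogonal subspaces, one for each $i$, and set

$$u_{i,a}'=\nu_i'(a)\,e+\sqrt{1-\theta}\,\bar u_{i,a}+y_{i,a}.$$

Then $\sum_au_{i,a}'=e$, $\langle e,u_{i,a}'\rangle=\nu_i'(a)$ and $\langle u_{i,a}',u_{i,b}'\rangle=\nu_i'(a)1[a=b]$.

We next repair the local distributions. Suppose constraint $j$ has $s$ distinct variables. For two of them, the table $\langle u_{i,a}',u_{i',b}'\rangle$ has row sums $\nu_i'$ and column sums $\nu_{i'}'$. Let $\Delta_{ii'}$ be this table minus the corresponding marginal of $\mu_j$, and let $\Delta_i$ be $\nu_i'$ minus the marginal of $x_i$. All these differences are $O(\tau)$. Define

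$$\mu_j'(x)=\mu_j(x)+q^{2-s}\sum_{i<i'}\Delta_{ii'}(x_i,x_{i'})-(s-2)\,q^{1-s}\sum_i\Delta_i(x_i).$$

Each $\Delta_{ii'}$ has marginals $\Delta_i$ and $\Delta_{i'}$, and each $\Delta_i$ sums to zero. It follows that $\mu_j'$ has total mass one, and that its marginals on single variables and on pairs are exactly those prescribed by the new vectors. Its entries may be negative, but they are at least $-O(\tau)$.

Finally, take a convex combination with the solution of (15) given by a uniformly random assignment. A weight $O(\tau)$ on that solution makes every local measure nonnegative. The result is feasible for (15), and the objective has changed by $O(\tau)$ in total. ■
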